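# Polynomial Semantics on Finite Grids: Thresholds in Precision and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits for the network, likelihood, generating and Fourier polynomials of a binary distribution can be converted into one another at polynomial cost. This equivalence assumes that a circuit is correct on every real input, although inference evaluates it only on a finite grid. We study how far the assumption can be weakened.

For $n$ variables and any efficiently listable grid with at most $n^{1-\varepsilon}$ points per variable, we construct a distribution with a polynomial-size circuit that is exact on the whole grid. Yet exact evaluation on a prescribed second grid containing a new point is #P-hard. The exponent is optimal: a circuit that is exact on an evenly spaced grid in $[0,1]$ of spacing at most $n^{-1-\varepsilon}$, given with a common denominator of the probabilities, allows polynomial-time evaluation at all rational inputs.

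There is also a threshold in degree. For each fixed $m\ge2$, exactness on $m$ points forces the formal identity when the degree in each variable is below $m$. At degree $m$, evaluation off the grid has no polynomial-time algorithm unless FPT = #W[1], even for constant-depth circuits.

## 1 Introduction

A tractable probabilistic model must represent a distribution compactly while keeping queries about it easy. Probabilistic circuits do this by computing a polynomial that encodes the distribution. The usual choices are the network polynomial (Darwiche, 2003), the likelihood polynomial (Roth and Samdani, 2009), the generating polynomial (Zhang et al., 2021) and the Fourier transform (Yu et al., 2023). Broadrick, Zhang and Van den Broeck (2024) proved that for binary variables the choice affects circuit size only polynomially. Agarwal and Bläser (2024) independently obtained the transformation from generating to network polynomials.

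The equivalence concerns formal polynomials, so the circuit must be correct on all real inputs. Inference asks for much less. A likelihood query uses two possible inputs per variable, a marginal query uses three, and evidence written with $b$ bits uses about $2^b$. We ask how many inputs per variable a circuit must handle correctly before it also answers the queries of the other semantics.

The earlier negative results that we know concern two particular grids. Choi and Darwiche (2017) distinguish circuits that compute a distribution from circuits that compute its marginals. Broadrick et al. (2024) point out, from a proof of Khosravi et al. (2019), that passing from the first to the second is #P-hard even at degree two in each variable. The closest work is by Broadrick, Agarwal, Van den Broeck and Bläser (2025), who view inference tasks as evaluation on increasingly large domains. They give a function whose marginals are easy and whose evaluation at general rational points is #P-hard. Its marginals are computed by Gaussian elimination over $\mathbb F_2$, a method tied to the particular inputs being queried.

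We show that the same separation occurs for every efficiently listable grid with up to $n^{1-\varepsilon}$ points, and that one new point suffices. We build the hard distribution from exponentially many products of linear forms, indexed by a list-recoverable code. At each input on the grid, all but polynomially many products vanish, and the decoder finds the others. At a point off the grid, every product contributes.

Finer grids behave differently. Any $\Omega(n)$ points allow a circuit transformation to any fixed grid. Evenly spaced points at distance $n^{-1-\varepsilon}$ allow evaluation at every rational input, given a common denominator of the probabilities. Thus the precision at which the semantics become interchangeable for inference is about $\log_2 n$ bits, assuming FP ≠ #P.

Finally, we restrict the degree of the circuit. The observation about quadratic circuits turns out to be the case $m=2$ of a threshold at degree $m$ on $m$ points. For larger $m$ our hardness result assumes FPT ≠ #W[1]. Table 1 collects the results. All our lower bounds concern exact evaluation, and our circuits use negative weights.

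| Where the circuit is correct | Evaluation elsewhere | Source |
|---|---|---|
| All real inputs | All four semantics are equivalent | Broadrick et al. (2024) |
| The 2 likelihood points, degree 2 | Marginals are #P-hard | Khosravi et al. (2019) |
| The 3 marginal points | General rational inputs are #P-hard | Broadrick et al. (2025) |
| Any $m\le n^{1-\varepsilon}$ points | #P-hard with one new point | Theorem 1 |
| Any $m=o(n/\log n)$ points | Time $2^{\Omega(n/m)}$ under randomized ETH | Theorem 2 |
| Any $m$ points | Any fixed grid, with overhead $2^{O(\lceil n/m\rceil\log m)}$ | Theorem 3 |
| Even spacing at most $n^{-1-\varepsilon}$ in $[0,1]$ | All rational inputs in polynomial time | Theorem 4 |
| Any fixed $m$ points, degree $m$ | Not polynomial time unless FPT = #W[1] | Theorem 5 |

*Table 1: The first three rows were known. Growing grids are assumed listable in polynomial time, and evaluation algorithms receive a common denominator of the probabilities.*

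## 2 Background

A *circuit* is an acyclic network of weighted sums and products whose leaves are indeterminates or constants. Its *size* is its number of edges. We impose no structural property or degree bound unless we say so. Constants and weights are rational, and the *length* of a circuit is the length of its binary description.

Let $\Pr$ be a distribution on $\{0,1\}^n$ with rational probabilities. A *denominator* of $\Pr$ is a positive integer $\Delta$ such that every $\Delta\Pr(a)$ is an integer. Writing $v_i=(x_i,\bar x_i)$, the *network polynomial* is
$$p(v_1,\dots,v_n)=\sum_{a\in\{0,1\}^n}\Pr(a)\prod_{i:a_i=1}x_i\prod_{i:a_i=0}\bar x_i .$$
It is linear in each vector $v_i$. The likelihood, generating and Fourier polynomials all have the form $f(x)=p(\sigma(x_1),\dots,\sigma(x_n))$, with, respectively,
$$\sigma(x)=(x,1-x),\qquad \sigma(x)=(x,1),\qquad \sigma(x)=(\tfrac12-x,\tfrac12). \tag{1}$$
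Theorems 2–4 of Broadrick et al. (2024) convert a circuit of size $s$ for any of these into a circuit of size $\mathrm{poly}(s,n)$ for $p$.

**Definition 1.** A *point* is a nonzero vector in $\mathbb Q^2$. A *grid* is a set $G=\{g_1,\dots,g_m\}$ of $m\ge2$ pairwise non-proportional points. A point is *on* $G$ if it is proportional to some $g_a$, and *off* $G$ otherwise. A *$G$-circuit* for $\Pr$ is a circuit that agrees with $p$ on $G^n$.

Likelihoods use the grid $\{(1,0),(0,1)\}$, and marginals add the point $(1,1)$. Up to scaling, Fourier coefficients use $\{(1,1),(-1,1)\}$. Other positive points express virtual evidence. If $A$ is a set of $m$ rationals and $\sigma$ is one of the maps in (1), then $\sigma(A)$ is a grid. Affine substitutions at the leaves convert between $\sigma(A)$-circuits and circuits that agree with $f$ on $A^n$.

For a grid $G$, let $\ell_a$ be a nonzero rational linear form vanishing at $g_a$. The *selectors*
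$$\delta_a(v)=\prod_{b\ne a}\frac{\ell_b(v)}{\ell_b(g_a)}$$
have degree $m-1$. The value $\delta_a(g_b)$ is one if $a=b$ and zero otherwise.

Intermediate values in a circuit can be very large, but a denominator makes this harmless.

**Lemma 1.** *Given a circuit, a rational input $v$ at which it agrees with $p$, and a denominator $\Delta$, one can compute $p(v)$ in polynomial time.*

*Proof.* Let $e$ be the product of the denominators in $v$. Then $\Delta e\,p(v)$ is an integer of absolute value at most $H=1+\lceil\Delta e\prod_i\|v_i\|_\infty\rceil$. Let $D$ be the product of all denominators in the circuit and in $v$. Each of them is invertible modulo $2HD+1$, so we can evaluate the circuit modulo this number. The residue determines $\Delta e\,p(v)$. ∎

## 3 Coarse Grids

We want a polynomial that is a short sum at every input on a given grid and a long sum elsewhere. We first obtain such sums from codes, and then turn them into distributions.

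### 3.1 Vanishing Products

Fix a grid $G$ and a point $q$ off $G$. Scale the forms so that $\ell_a(q)=1$ for all $a$. To a word $c\in[m]^N$ associate the product $\prod_i\ell_{c_i}(v_i)$. This product equals one at $(q,\dots,q)$. At $(g_{y_1},\dots,g_{y_N})$ it vanishes unless $c_i\ne y_i$ for every $i$.

For example, take the marginal grid and $q=(-1,1)$. The forms are $\bar x$, $-x$ and $(\bar x-x)/2$. Consider the nine words $(a,b,a+b,a+2b)$ over $\mathbb F_3$. Two of them agree in at most one position, so any three take all three symbols in some position. Hence at most two of the nine products are nonzero at any marginal query, whereas all nine are nonzero at $(q,q,q,q)$.

**Definition 2.** Let $c:\{0,1\}^k\to[m]^N$ be a map, which we call a *code*. A message $u$ *survives* $y\in[m]^N$ if $c(u)_i\ne y_i$ for all $i$. An *encoder* is a Boolean circuit for $c$. A *decoder* is a Boolean circuit that lists, on input $y$, each survivor exactly once.

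This is the zero-error list decoding problem of Elias (1988), or equivalently list recovery from lists of size $m-1$. We need efficient decoding with length linear in $m$.

**Lemma 2.** *There is a constant $\kappa\ge1$ such that, for all $k,m\ge2$, an encoder and a decoder for a code of length $N\le mk^\kappa$ can be constructed in time $\mathrm{poly}(k,m)$.*

**Lemma 3.** *For all $k,m\ge2$, a randomized algorithm running in time $\mathrm{poly}(k,m)$ outputs an encoder for a code of length $N=5mk$, and a circuit that is a decoder for it with probability at least $3/4$.*

Both lemmas are proved in the Appendix by standard coding methods. Lemma 2 uses the connection between extractors and list recovery (Ta-Shma and Zuckerman, 2004; Guruswami et al., 2009). Lemma 3 uses a random tree code. In both, the decoder extends surviving prefixes one bit at a time, as in sequential decoding (Wozencraft, 1957).

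### 3.2 Hard Distributions

The products above can have negative coefficients. We absorb these into the uniform distribution, whose network polynomial is $U=2^{-n}\prod_i(x_i+\bar x_i)$.

**Lemma 4.** *Let $\Phi(v_1,\dots,v_{n-1})$ be linear in each $v_i$. Suppose its coefficients have common denominator $D$ and absolute value at most a positive integer $B$. Then*
$$p=U+\frac{x_n-\bar x_n}{2^nB}\,\Phi$$
*is the network polynomial of a distribution with denominator $2^nBD$.*

*Proof.* For each $a\in\{0,1\}^{n-1}$, the coefficient $\Phi_a$ gives two coefficients $2^{-n}(1\pm\Phi_a/B)$ of $p$. They are nonnegative and sum to $2^{1-n}$. ∎

We can now place the generating polynomial of the satisfying assignments of any Boolean circuit just off the grid.

**Proposition 1.** *Let $G$ be a grid with $m$ points, let $q$ be a point off $G$, and let $q'$ be a point not proportional to $q$. Put $w(z)=zq+(1-z)q'$. Let $W$ be a Boolean circuit with $k$ inputs, let $c:\{0,1\}^k\to[m]^N$ be a code given with an encoder and a decoder, and let $n\ge k+N+1$.*

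*In time polynomial in $n$ and the length of these data, one can construct a $G$-circuit and a denominator for a distribution on $n$ variables, a point $q_*\in\{q,q'\}$, and a rational $\gamma\ne0$, such that*
$$(p-U)\big(w(z_1),\dots,w(z_k),q,\dots,q,q_*\big)=\gamma\sum_{u:W(u)=1}\ \prod_{j:u_j=1}z_j \tag{2}$$
*as polynomials in $z$.*

*Proof.* By appending constant symbols to the codewords and filtering the decoder's list, we may assume $n=k+N+1$. Scale the forms so that $\ell_a(q)=1$. Define linear forms $\lambda_0,\lambda_1$ by
$$\lambda_0(q)=\lambda_0(q')=\lambda_1(q)=1,\qquad\lambda_1(q')=0.$$
Then $\lambda_0(w(z))=1$ and $\lambda_1(w(z))=z$. Let
$$\Phi=\sum_{u:W(u)=1}\ \prod_{j=1}^k\lambda_{u_j}(v_j)\prod_{i=1}^N\ell_{c(u)_i}(v_{k+i}). \tag{3}$$

Let $\beta$ be an integer bounding the absolute values of the coefficients of all these linear forms, and let $D_0$ be a common denominator of those coefficients. Apply Lemma 4 with $B=2^k\beta^{n-1}$ and $D=D_0^{n-1}$. At most one of $q,q'$ is proportional to $(1,1)$, so we can choose $q_*$ with unequal coordinates. Substitution in (3) gives (2), where $\gamma$ is the difference of the coordinates of $q_*$ divided by $2^nB$.

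It remains to compute $\Phi$ on $G^{n-1}$. Suppose that $v_{k+i}=g_{y_i}$ for every $i$. Only survivors of $y$ contribute to (3), and the selectors $\delta_a(v_{k+i})$ supply the bits of $y$.

Combining the decoder, $W$ and the encoder gives a Boolean circuit that outputs polynomially many records. Record $\nu$ contains a validity bit $e^\nu$, a message $u^\nu$, and bits $c^\nu_{i,a}$ indicating whether $c(u^\nu)_i=a$. The valid records list the survivors that satisfy $W$, once each. We simulate this Boolean circuit using products and the map $t\mapsto1-t$. On the grid, $\Phi$ then equals
$$\sum_\nu e^\nu\prod_{j=1}^k\Big(u^\nu_j\lambda_1(v_j)+(1-u^\nu_j)\lambda_0(v_j)\Big)\prod_{i=1}^N\sum_{a=1}^m c^\nu_{i,a}\,\ell_a(v_{k+i}).$$
Inserting this expression in the formula of Lemma 4 gives the $G$-circuit. ∎

Our main lower bound follows by letting $W$ recognize permutation matrices.

**Theorem 1.** *Fix $0<\varepsilon<1$. For all large $n$, let $G_n$ be a grid with at most $n^{1-\varepsilon}$ points, and let $G'_n$ be a grid containing a point off $G_n$. Suppose both can be listed in time $\mathrm{poly}(n)$. Then, for all large $n$, there are distributions $\Pr_n$ on $n$ variables with the following properties.*

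1. *A $G_n$-circuit and a denominator for $\Pr_n$ can be constructed in time $\mathrm{poly}(n)$.*
2. *Evaluating the network polynomials of this family on $(G'_n)^n$ is #P-hard. In particular, the family has no $G'_n$-circuits of polynomial length unless #P ⊆ FP/poly.*
3. *A circuit of size $s$ for the formal network, likelihood, generating or Fourier polynomial of $\Pr_n$ yields a circuit of size $\mathrm{poly}(s,n)$ for the $d\times d$ permanent, where $d=n^{\Omega(\varepsilon)}$. Here both circuits may have real constants.*

*Proof.* Put $m=|G_n|$, $d=\lfloor n^{\varepsilon/(2\kappa+2)}\rfloor$ and $k=d^2$. The code of Lemma 2 satisfies $k+N+1\le mk^{\kappa+1}\le n$. Choose distinct $q,q'\in G'_n$ with $q$ off $G_n$. Apply Proposition 1 to a circuit $W$ that recognizes $d\times d$ permutation matrices. This proves part 1, and the right side of (2) is $\gamma\operatorname{per}(z)$.

If $z$ is a zero-one matrix, the input in (2) lies in $\{q,q'\}^n$. One evaluation therefore gives $\operatorname{per}(z)$, which is #P-hard (Valiant, 1979). Smaller matrices are padded with an identity block. Together with Lemma 1, this proves part 2.

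For part 3, first obtain a circuit for $p$ by the transformations of Broadrick et al. (2024). Then subtract $U$, substitute as in (2), and divide by the constant $\gamma$. ∎

For instance, a likelihood circuit can be exact on all inputs in $[0,1]$ with $\lfloor0.99\log_2n\rfloor$ binary digits, while evaluating the likelihood polynomial with one more digit is #P-hard. Similarly, all marginals can be easy while the Fourier coefficients are #P-hard. The example of Broadrick et al. (2025) does not show this, since Gaussian elimination also computes its Fourier coefficients.

Part 3 transfers any lower bound for the permanent. The superpolynomial bound reported in 2026, as stated by van Bremen and Pote (2026, Eq. 1), would therefore separate grid circuits from formal circuits unconditionally. None of our theorems depends on that bound.

For fixed grids, Theorem 1 determines exactly which transformations exist.

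**Corollary 1.** *Assume FP ≠ #P, and fix grids $G$ and $G'$. There is a polynomial-time transformation from $G$-circuits to $G'$-circuits if and only if every point of $G'$ is on $G$.*

*Proof.* Suppose each $v\in G'$ equals $\mu(v)g(v)$ with $\mu(v)\in\mathbb Q$ and $g(v)\in G$. The selectors of $G'$ compute $\mu$ and $g$, and
$$p(v_1,\dots,v_n)=\prod_i\mu(v_i)\cdot p(g(v_1),\dots,g(v_n)).$$
Otherwise, apply the supposed transformation to the circuits of Theorem 1 and evaluate the results by Lemma 1. This solves a #P-hard problem in polynomial time. ∎

The shorter code of Lemma 3 gives a quantitative bound. The *randomized exponential time hypothesis* (randomized ETH) states that, for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT on $k$ variables in time $O(2^{\delta_0k})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Theorem 2.** *Under randomized ETH there is a $\delta>0$ with the following property. Let $G_n$ be grids listable in time $\mathrm{poly}(n)$, with $m(n)=|G_n|$ nondecreasing and $m(n)=o(n/\log n)$. Let $G'$ be a fixed grid containing a point that is off every $G_n$. Given a $G_n$-circuit, a denominator and $v\in(G')^n$, no algorithm computes $p(v)$ in time $2^{\delta n/m(n)}$ times a polynomial in the input length.*

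*Proof.* Let $W$ be a 3-CNF on $k$ variables, and let $n$ be least with $n\ge7m(n)k$. Minimality and monotonicity give $n-1<7m(n)k$, so $n/m(n)=7k$. Since $\log n=o(n/m(n))$, every polynomial in $n$ is $2^{o(k)}$.

We have $k+5m(n)k+1\le n$, so Proposition 1 applies with the code of Lemma 3 and two points $q,q'\in G'$, where $q$ is off $G_n$. With probability at least $3/4$, it produces a valid $G_n$-circuit. Setting every $z_j=1$ in (2), one evaluation counts the satisfying assignments of $W$. Running the supposed algorithm with a time limit thus decides 3-SAT with bounded error in time $2^{7\delta k+o(k)}$. Take $\delta=\delta_0/8$. ∎

## 4 Fine Grids

The construction above hides about $n/m$ bits, so it weakens as $m$ approaches $n$. We now show that no construction can do much better.

### 4.1 Fixed Targets

Giving several variables the same value turns a multilinear polynomial into a univariate polynomial of low degree. Broadrick et al. (2025) use this fact to compute marginals of a given Hamming weight. Applied to blocks of variables, it gives a transformation between grids.

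**Theorem 3.** *Let $G$ and $G'$ be grids with $m$ and $m'$ points. A $G$-circuit of size $s$ on $n$ variables can be transformed into a $G'$-circuit of size*
$$m^{m'\lceil n/(m-1)\rceil}\cdot O(s+nm'^2).$$

*Proof.* Choose a rational linear form $\lambda$ that is nonzero on $G\cup G'$, and an affine parametrization $\tau$ of the line $\lambda=1$. Every point $g$ of either grid can be written as $\lambda(g)\tau(t_g)$. The numbers $t_g$ for $g\in G$ are distinct.

Split $[n]$ into $J=\lceil n/(m-1)\rceil$ blocks of size at most $m-1$, and let $j(i)$ be the block containing $i$. Introduce an indeterminate $T_{j,g'}$ for each $(j,g')\in[J]\times G'$. For a fixed $v\in(G')^n$, the polynomial
$$p\big(\tau(T_{j(1),v_1}),\dots,\tau(T_{j(n),v_n})\big)$$
has degree at most $m-1$ in each indeterminate. Lagrange interpolation expresses its value at $T_{j,g'}=t_{g'}$ through its values on $\{t_g:g\in G\}^{m'J}$. The interpolation weights $\omega_\eta$ do not depend on $v$. Hence
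$$p(v)=\sum_{\eta:[J]\times G'\to G}\omega_\eta\prod_{i=1}^n\frac{\lambda(v_i)}{\lambda(\eta(j(i),v_i))}\cdot p\big(\eta(j(1),v_1),\dots,\eta(j(n),v_n)\big).$$

For each $\eta$, the $i$th ratio and the $i$th argument of $p$ are functions of $v_i\in G'$. They are therefore linear combinations of selectors of $G'$. All selectors together take $O(nm'^2)$ edges. Each summand takes one copy of the given circuit and $O(nm')$ further edges. ∎

For fixed $G'$ the overhead is $2^{O(\lceil n/m\rceil\log m)}$, which matches Theorem 2 up to a factor $O(\log m)$ in the exponent. It is polynomial when $m=\Omega(n)$, after discarding all but $n+1$ points if necessary.

### 4.2 Arbitrary Inputs

Theorem 3 does not efficiently handle a query in which every variable receives a different value of high precision. For evenly spaced grids we can handle these queries too. We combine two familiar ideas: restriction to low-dimensional subspaces (Beaver and Feigenbaum, 1990), and reduction of an evaluation point modulo small primes (Kedlaya and Umans, 2011).

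**Theorem 4.** *Fix $\varepsilon>0$. Let $f$ be the likelihood, generating or Fourier polynomial of a distribution on $n\ge2$ variables, and let $M\ge n^{1+\varepsilon}$ be an integer. Given $M$, a circuit that agrees with $f$ on $\{0,1/M,\dots,1\}^n$, a denominator $\Delta$, and any $v\in(\mathbb Q^2)^n$, one can compute $p(v)$ in polynomial time.*

*Proof.* For each map in (1), we have $2M\sigma(z/M)=a+zb$ with linearly independent $a,b\in\mathbb Z^2$. Define
$$h(z)=\Delta(2M)^nf(z/M)=\Delta\,p(a+z_1b,\dots,a+z_nb).$$
This multilinear polynomial has integer coefficients and satisfies
$$|h(z)|\le H(z):=\Delta\prod_i(2M+2|z_i|).$$
By Lemma 1 we can evaluate it on $\{0,\dots,M\}^n$. We enlarge this domain in three steps.

**Step 1.** Let $z\in\{0,\dots,R\}^n$ with $R\ge1$. Put $r=\lfloor M/n\rfloor+1>n^\varepsilon$ and $K=\lfloor\log_rR\rfloor+1$. Expand $z$ in base $r$ as $z=\sum_{j<K}r^jd_j$, where $d_j\in\{0,\dots,r-1\}^n$. The polynomial $\varphi(t)=h(\sum_jt_jd_j)$ has $K$ variables and total degree at most $n$. Newton's interpolation formula gives
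$$\varphi(t)=\sum_{\substack{\alpha\in\mathbb N^K\\|\alpha|\le n}}\ \prod_j\binom{t_j}{\alpha_j}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha|-|\beta|}\prod_j\binom{\alpha_j}{\beta_j}\,\varphi(\beta).$$

When $|\beta|\le n$, the entries of $\sum_j\beta_jd_j$ lie between $0$ and $n(r-1)\le M$. Thus every value $\varphi(\beta)$ in the formula is available. Since $n+1\le r^{2/\varepsilon}$, the number of indices $\alpha$ is at most $(n+1)^K\le(n+1)R^{2/\varepsilon}$. Setting $t_j=r^j$ computes $h(z)$ in time polynomial in $R$ and the input length.

**Step 2.** Let $z$ be any integer vector. The first $\lceil\log_2H(z)\rceil+2$ primes have product greater than $2H(z)$, and each is $O(\log^2H(z))$. For each such prime $\pi$ we have
$$h(z)\equiv h(z\bmod\pi)\pmod\pi,$$
and Step 1 computes the right side in polynomial time. Chinese remaindering gives $h(z)$.

**Step 3.** Write $v_i=\alpha_ia+\beta_ib$. By scaling each $v_i$, we may assume that $\alpha_i$ and $\beta_i$ are integers. If $c=\prod_i\alpha_i\ne0$, then $\Delta p(v)=c\,h(z/c)$ for the integer vector $z_i=c\beta_i/\alpha_i$. The polynomial $t\mapsto h(tz)$ has degree at most $n$. We interpolate it from $t=0,\dots,n$ using Step 2 and evaluate it at $1/c$.

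If some $\alpha_i$ vanishes, choose $n+1$ integers $t\in\{0,\dots,2n\}$ at which no $\alpha_i+t$ vanishes. The previous case computes $p(v_1+ta,\dots,v_n+ta)$ at these values. This is a polynomial in $t$ of degree at most $n$, so interpolation gives its value at zero. ∎

Theorem 4 produces an algorithm, not a circuit for the formal polynomial. Whether efficient rational evaluation implies small circuits is a separate question, studied by Koiran and Perifel (2011).

## 5 Individual Degree

The circuits in Theorem 1 simulate a decoder and may have very high degree. One might hope that a low degree restores the equivalence. If a polynomial has degree at most $m-1$ in each variable and agrees with $f$ on $A^n$, where $|A|=m$, then it equals $f$ (see Forbes et al., 2016). In that case all transformations of Broadrick et al. (2024) apply. We show that allowing one more degree already makes evaluation hard.

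**Theorem 5.** *Fix $m\ge2$, a set $A$ of $m$ rationals, a map $\sigma$ from (1), and a grid $G'$ containing a point off $\sigma(A)$. Consider constant-depth circuits, of unbounded fan-in, that agree with the corresponding polynomial $f$ on $A^n$ and compute a polynomial of degree at most $m$ in each variable. Unless FPT = #W[1], no polynomial-time algorithm computes $p(v)$ from such a circuit, a denominator and $v\in(G')^n$.*

The complete proof is in the Appendix.

*Proof sketch.* We reduce from counting $k$-cliques. Each chosen vertex is encoded in several blocks of variables, using a code with at most $m-1$ survivors. On the grid, equality with a surviving vertex is a sum of $m-1$ terms, by Lagrange interpolation on the survivors. Each term has one factor of degree one in each variable, which carries the vertex. It has a second factor of degree $m-1$, which reads the grid input. This separates the choice of vertices from the adjacency tests. The degree is $m$, and the size grows by a factor that depends only on $k$ and $m$. ∎

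## 6 Conclusion

We examined what remains of the equivalence of polynomial semantics when circuits are correct only on a finite grid. With at most $n^{1-\varepsilon}$ points, a single new point can make exact inference #P-hard. With $\Omega(n)$ points, every fixed grid becomes accessible. With about $n^{1+\varepsilon}$ evenly spaced points and a denominator, every rational input does. On a fixed grid of $m$ points, the degree bound $m-1$ cannot be raised unless FPT = #W[1].

We leave open whether Theorem 5 can be strengthened to #P-hardness for $m\ge3$, and whether the factor $\log m$ between Theorems 2 and 3 can be removed. We also do not know when exact evaluation on a coarse grid permits multiplicative approximation at other positive points.

## A Proofs

In the first two proofs, $\mathbb F$ is a finite field of characteristic two with at least $m$ elements. We number its elements and reduce modulo $m$ to obtain a map $\rho:\mathbb F\to[m]$. Each fibre of $\rho$ has at least $\lfloor|\mathbb F|/m\rfloor\ge|\mathbb F|/(2m)$ elements. We describe polynomial-time encoding and decoding algorithms, which convert into Boolean circuits in the usual way.

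**Proof of Lemma 2.** We use the extractor theorem of Guruswami et al. (2009, Theorem 1.5) in the following form. There is a constant $\kappa_0$ such that, for $4\le4h\le k$, there is a map
$$E:\{0,1\}^k\times[D]\to\{0,1\}^{2h},\qquad D\le k^{\kappa_0},$$
computable in time $\mathrm{poly}(k)$, with this property: if $u$ is uniform on any set of at least $2^{4h}$ strings and $s$ is independently uniform on $[D]$, then $E(u,s)$ is within statistical distance $1/2$ of uniform. By padding the seed, we may assume that $D$ depends only on $k$.

Put $t=8Dm$, let $h$ be least with $2^h\ge t$, and put $L=2^{4h}\le(16Dm)^4$. If $k<4h$, there are fewer than $L$ messages. We then use a constant code of length one and decode by enumeration.

Otherwise, let $\mathbb F$ have $2^h$ elements and fix $T\subseteq\mathbb F$ of size $t$. Read $E(u,s)$ as a pair $(\alpha,\beta)\in\mathbb F^2$, and define a block $b(u)\in[m]^{[D]\times T}$ by
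$$b(u)_{s,z}=\rho(\alpha+\beta z).$$
We claim that, for each word $y$, fewer than $L$ strings $u$ have $b(u)$ different from $y$ in every position.

Fix $s$ and choose $(\alpha,\beta)$ uniformly. The events $\rho(\alpha+\beta z)=y_{s,z}$, for $z\in T$, are pairwise independent. The number that occur has mean $\mu\ge t/(2m)=4D$ and variance at most $\mu$. By Chebyshev's inequality, the set $V_s$ of pairs for which none occurs has density at most $1/(4D)$. Thus $V=\bigcup_sV_s$ has density at most $1/4$.

If $b(u)$ differs from $y$ everywhere, then $E(u,s)\in V$ for every $s$. A set of $L$ such strings would give an output at statistical distance at least $3/4$ from uniform. This proves the claim.

Let $c(u)$ be the concatenation of the blocks $b(u_1\cdots u_j0^{k-j})$ for $j=1,\dots,k$. Its length is $8kD^2m\le mk^{2\kappa_0+4}$. At stage $j$, the decoder extends each retained prefix by both bits. It keeps an extension if its $j$th block differs everywhere from the $j$th block of the input word. By the claim, fewer than $L$ prefixes remain after each stage. After stage $k$ they are exactly the survivors. ∎

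**Proof of Lemma 3.** Put $N=5mk$ and $L=N\lceil\log_2m\rceil+4$. Choose $\mathbb F$ of bit length $O(k+\log m)$, large enough to encode as distinct elements all pairs $(w,i)$, where $w$ is a nonempty binary string of length at most $k$ and $i\in[5m]$. Choose a uniformly random polynomial $R$ over $\mathbb F$ of degree less than $5mL$.

The block of $w$ is $\big(\rho(R(w,i))\big)_{i\in[5m]}$. The codeword $c(u)$ is the concatenation of the blocks of the $k$ nonempty prefixes of $u$. The symbols in any $L$ distinct blocks are independent.

Fix $y\in[m]^N$. Call $w$ *alive* if the block of each nonempty prefix of $w$ differs everywhere from the corresponding block of $y$. A single block has this property with probability at most
$$\Big(1-\frac1{2m}\Big)^{5m}\le e^{-5/2}<\frac18 .$$
If at least $L$ nonempty strings are alive, then some $L$ of them, together with the empty string, form a rooted binary subtree. There are at most $4^{L+1}$ such subtrees, by the Catalan bound. A union bound over subtrees and words $y$ bounds the probability of this event by
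$$m^N\,4^{L+1}\,8^{-L}\le\tfrac14 .$$

The decoder explores the alive strings in order of length and stops if it finds $L$ of them. It always runs in polynomial time. With probability at least $3/4$, it lists all survivors for every $y$. ∎

**Proof of Theorem 5.** Counting $k$-cliques, parameterized by $k$, is #W[1]-complete (Flum and Grohe, 2004). Let $E$ be the adjacency matrix of a simple graph on $[K]$, where $K\ge m$ and $k\ge2$. Put $G=\sigma(A)$, choose $q\in G'$ off $G$, and scale the forms so that $\ell_a(q)=1$.

**Step 1.** We construct a perfect hash family, in the sense of Fredman and Komlós (1984). A random map $[K]\to[m]$ is injective on a given $m$-set with probability $\theta=m!/m^m$. Given any collection of $m$-sets, the method of conditional expectations finds in time $K^{O(m)}$ a map that is injective on at least a fraction $\theta$ of them. Repeating this on the remaining sets handles all $m$-sets after $N=O(\log K)$ rounds.

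These maps form a code $c:[K]\to[m]^N$ in which any $m$ codewords take all $m$ symbols in some position. Hence the set $S(y)\subseteq[K]$ of survivors of any $y\in[m]^N$ has at most $m-1$ elements. Also $m^N=K^{O(1)}$, with an exponent depending only on $m$.

**Step 2.** For a block $v=(v_1,\dots,v_N)$ and a vertex $a\in[K]$, let
$$Z_a(v)=\prod_{t=1}^N\ell_{c(a)_t}(v_t).$$
For $b\in S(y)$, let $\sum_{\nu=0}^{m-2}\Lambda^y_{b,\nu}T^\nu$ be the Lagrange polynomial that equals one at $b$ and zero on $S(y)\setminus\{b\}$. For $b\notin S(y)$, set all $\Lambda^y_{b,\nu}=0$. Define
$$\Lambda_{b,\nu}(v)=\sum_{y\in[m]^N}\Lambda^y_{b,\nu}\prod_{t=1}^N\delta_{y_t}(v_t).$$
This is a constant-depth expression of length $K^{O(1)}$, of degree at most $m-1$ in each $v_t$. For $v\in G^N$ and all $a,b\in[K]$,
$$[a=b]\,Z_a(v)=\sum_{\nu=0}^{m-2}\Lambda_{b,\nu}(v)\,a^\nu Z_a(v). \tag{4}$$
Indeed, let $v_t=g_{y_t}$ for all $t$. If $a\notin S(y)$, then $Z_a(v)=0$. If $a\in S(y)$, then $\sum_\nu\Lambda^y_{b,\nu}a^\nu=[a=b]$ by construction.

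**Step 3.** Take a separate block $v^{ij}$ for every ordered pair of distinct $i,j\in[k]$, and let
$$\Phi=\sum_{a_1,\dots,a_k\in[K]}\ \prod_{i<j}E(a_i,a_j)\prod_{i\ne j}Z_{a_i}(v^{ij}).$$
This polynomial is linear in each of its vector arguments. Its value at $(q,\dots,q)$ is $k!$ times the number of $k$-cliques.

Write $E(a_i,a_j)=\sum_{b,b'}E(b,b')[a_i=b][a_j=b']$, and apply (4) to the blocks $v^{ij}$ and $v^{ji}$. The sums over $a_1,\dots,a_k$ then separate. On the grid, $\Phi$ equals
$$\sum_{\nu}\ \prod_{i=1}^k\Big(\sum_{a\in[K]}\prod_{j\ne i}a^{\nu_{ij}}Z_a(v^{ij})\Big)\prod_{i<j}\Big(\sum_{b,b'\in[K]}E(b,b')\,\Lambda_{b,\nu_{ij}}(v^{ij})\,\Lambda_{b',\nu_{ji}}(v^{ji})\Big), \tag{5}$$
where $\nu=(\nu_{ij})_{i\ne j}$ ranges over $\{0,\dots,m-2\}^{k(k-1)}$.

In each summand, every vector argument occurs in exactly two of the parenthesized factors. Its degree is at most one in the first and at most $m-1$ in the second. Thus (5) is a constant-depth circuit of degree at most $m$ in each vector argument. It can be constructed in time $(m-1)^{k(k-1)}\,\mathrm{poly}(k,K)$.

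**Step 4.** Let $n=k(k-1)N+1$. Let $\beta$ be an integer bounding the absolute values of the coefficients of the forms $\ell_a$, and let $D_0$ be a common denominator of those coefficients. Apply Lemma 4 to $\Phi$ with $B=K^k\beta^{n-1}$ and $D=D_0^{n-1}$.

In the resulting formula for $p$, replace $\Phi$ by (5) and substitute $v_i=\sigma(x_i)$. The circuit obtained has constant depth and degree at most $m$ in each $x_i$, and it agrees with $f$ on $A^n$.

Choose $q_*\in G'$ with unequal coordinates. The value $p(q,\dots,q,q_*)$ determines $\Phi(q,\dots,q)$, and hence the number of $k$-cliques. A polynomial-time evaluation algorithm would therefore count $k$-cliques in time $2^{O(k^2)}K^{O(1)}$, which implies FPT = #W[1]. ∎
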